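# THE SHORTFALL OF THE NORTHWEST CORNER RULE WITH RANDOM CAPACITIES AND EQUAL SUPPLIES AND DEMANDS

Claude

*Autonomous unpublished manuscript*

## Abstract

We apply the northwest corner rule to an $n\times n$ transportation problem in which all supplies and demands equal $d$, and the capacities are bounded i.i.d. random variables with mean 1 and positive variance. We determine the amount left unshipped up to $o(d^2)$ as $d\to\infty$, with high probability and uniformly in $n$. For $n\ll d^2$ it is $\theta(1-\theta)d^2$, where $\theta$ is the fractional part of $n/d$. For $n\gg d^2$ it is $d^2/8$. The transition is governed by the equation $H_t=(H_\theta/(1-H_\theta^2))_\theta$. The result is applied to stable matchings with large quotas and common rankings in dense random bipartite graphs.

## 1. Introduction

Greedy rules are the usual source of starting solutions for transportation problems, and the best known is the northwest corner rule (cf. Hoffman (1963)). Given supplies $a_i$, demands $b_j$ and capacities $c_{ij}$, it visits the cells column by column and ships as much as it can:

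$$x_{ij}=\min\Big\{c_{ij},\ a_i-\sum_{j'<j}x_{ij'},\ b_j-\sum_{i'<i}x_{i'j}\Big\}.\tag{1}$$

Without capacities the rule finds a feasible solution of every balanced problem. Hassin and Zemel (1985) remarked that with random capacities it is likely to break down in the last columns, and they obtained a linear time algorithm by holding supply in reserve for those columns. Karp, Motwani and Nisan (1993) obtained linear time algorithms by imitating the solution of the problem in which each capacity is replaced by its mean.

In this paper we ask by how much the unmodified rule fails. We take all supplies and demands equal to a large number $d$, and bounded i.i.d. capacities with mean 1 and variance $\sigma^2>0$. If the capacities are replaced by their mean and $d$ is an integer, the rule fills $d\times d$ blocks along the diagonal. It then fails only because the last block is incomplete. We show that this picture is accurate for $o(d)$ blocks. After that the blocks spread out into a straight band, and the shortfall settles at $d^2/8$, whatever the distribution of the capacities. We determine the whole transition, in which the distribution enters only through $\sigma^2$.

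The closest earlier work concerns 0–1 capacities, for which (1) produces a stable matching under common rankings. For unit supplies and demands, Angel, Holroyd, Hutchcroft and Levy (2018) give the exact probability that this matching is perfect and relate it to the Mallows measure. Gai, Mathieu, Reynier and de Montgolfier (2006) studied a nonbipartite version with larger quotas. They noted the blocks in the deterministic case, and saw in simulations that random quotas destroy them. Mathieu, Postelnicu and Reynier (2008) derived fluid limits for fixed quotas and bounded mean degree, using a mean field approximation when the quota exceeds one. We know of no earlier limit theorem for growing quotas or for general capacities.

Our proof compares a lattice path with a smooth curve by integrating the distance to the curve over the region between them. This functional comes from the theory of curvature flows; see Almgren, Taylor and Wang (1993) and, for stability estimates of this kind, Fischer, Hensel, Laux and Simon (2020). The comparison with a smooth solution is in the spirit of Yau (1991), although we use no invariant measure.

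Section 2 states the main theorem. Section 3 reduces it to a lemma on smooth initial supplies and outlines the proof of that lemma. Section 4 treats stable matchings, and Section 5 proves the lemma.

## 2. The Shortfall of the Rule

Let $c_{ij}$, $i,j\ge1$, be i.i.d. with values in $[0,K]$, mean 1 and variance $\sigma^2>0$. Their law is fixed, and $d\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $A$, it fails with probability at most $d^{-A}$ for all large $d$, uniformly in $n$.

We run (1) on the infinite array. The solution produced for the $n\times n$ problem is the northwest corner of the result. Let

$$r_i(n)=a_i-\sum_{j\le n}x_{ij}$$

be the residual supplies, with $r_i(n)=0$ for $i\le0$. When all $a_i$ and $b_j$ equal $d$, the *shortfall* of the $n\times n$ problem is

$$D(n,d)=\sum_{i\le n}r_i(n).$$

We write $\|\cdot\|$ for the $\ell^1$ norm on $\mathbb Z$, and $\langle z\rangle=\min\{d,z^+\}$.

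Let $\mathcal L$ be the set of 1-Lipschitz functions of period 1. Call $G\in\mathcal L$ *smooth* if it is $C^\infty$ and $\max|G'|<1$. Our equation is

$$H_t=\Big(\frac{H_\theta}{1-H_\theta^2}\Big)_\theta .\tag{2}$$

**Lemma 1.** *For smooth $G$, (2) has a $C^\infty$ solution $H(t,\cdot)=S_tG$, $t\geq 0$, with initial value $G$ and $|H_\theta|\le\max|G'|$. The maps $S_t$ extend uniquely to maps of $\mathcal L$ that are nonexpansive in the supremum norm. They preserve the mean $\bar G$, and*

$$\|S_tG-\bar G\|_{L^2}\le e^{-4\pi^2t}\|G-\bar G\|_{L^2}.$$

*In particular $\|S_tG-\bar G\|_\infty\to0$ as $t\to\infty$, uniformly over $\mathcal L$.*

**Proof.** We use the following classical fact (Ladyzhenskaya, Solonnikov and Ural'ceva (1968), Ch. V). If $\phi$ is $C^\infty$, has positive derivative, and is affine outside a compact set, then $m_t=\phi(m)_{\theta\theta}$ has a global $C^\infty$ periodic solution for every $C^\infty$ periodic initial value, and this solution obeys the maximum principle. Apply this to $m=H_\theta$, with $\phi(m)=m/(1-m^2)$ for $|m|\le\max|G'|$.

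The difference of two solutions of (2) satisfies a linear parabolic equation without a term of order zero, so its supremum norm does not increase. Smooth functions are dense in $\mathcal L$, which gives the extension. The mean is preserved because the right side of (2) is a derivative. Finally,

$$\tfrac12\tfrac{d}{dt}\int_0^1(H-\bar G)^2\le-\int_0^1H_\theta^2\le-4\pi^2\int_0^1(H-\bar G)^2,$$

and on $\mathcal L$ a small $L^2$ norm implies a small supremum norm. $\square$

For $G\in\mathcal L$, the points $(u-G(u),\,u+G(u))$, $u\in\mathbb R$, form a nondecreasing curve. Let $F_G(x)$ be the least $y$ such that $(x,y)$ is on this curve. Then $F_G(x+1)=F_G(x)+1$. Think of $dF_G(i/d)$ as the column in which row $i$ runs out, and define the corresponding residual supplies by

$$P_i(G,n)=\langle dF_G(i/d)-n\rangle,\qquad i\in\mathbb Z.$$

The diagonal blocks correspond to $H_0(u)=\operatorname{dist}(u,\mathbb Z)$, for which $F_{H_0}(x)=\lceil x\rceil$. Put $H(t,\cdot)=S_tH_0$ and

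$$\Phi(t,\theta)=2\int_{\mathbb R}\big(H(t,u)-|u-\theta|\big)^+du .$$

**Theorem 1.** *Let the capacities be as above, and let all supplies and demands equal $d$. Fix $\eta>0$. For every $n\geq1$, with $t=\sigma^2n/d^2$, w.o.p.*

$$\|r(n)-P(S_tH_0,n)\|\le\eta d^2\qquad\text{and}\qquad|D(n,d)-d^2\Phi(t,n/d)|\le\eta d^2 .$$

*The function $\Phi$ has period 1 in $\theta$. Uniformly for $0\le\theta\le1$, it tends to $\theta(1-\theta)$ as $t\to0$ and to $1/8$ as $t\to\infty$.*

**Remark 1.** For capacities with mean $\mu$, a change of units gives the limiting shortfall $d^2/(8\mu)$.

**Remark 2.** The average of $\Phi(t,\cdot)$ is $\frac18+2\|S_tH_0-\frac14\|_{L^2}^2$, which decreases from $1/6$ to $1/8$. Thus randomness helps the rule on average, although it hurts when $d$ divides $n$.

**Remark 3.** The shortfall occurs even when the problem is feasible. Take capacities uniform on $[0,2]$ and $d=n^\alpha$ with $0<\alpha<1/3$. Theorem 1 of Hassin and Zemel (1985) shows that a feasible solution exists with probability tending to one, while the rule leaves $(1/8+o(1))d^2$ unshipped.

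## 3. Reduction to Smooth Supplies

We use two standard inequalities (see McDiarmid (1998)).

* (Azuma, McDiarmid.) Consider a martingale with $s$ increments bounded by $\lambda$, or a function of $s$ independent variables each of which can change it by at most $\lambda$. It deviates from its mean by $z$ or more with probability at most $2\exp(-z^2/(2s\lambda^2))$.
* (Bernstein.) Consider a sum of independent variables in $[0,K]$ with total mean $\mu$. It deviates from $\mu$ by $z$ or more with probability at most $2\exp(-z^2/(2K(\mu+z)))$.

Put $\ell=(2d)^{1/2}\log d$. Let $e_i$ be the column in which the supply of row $i$ is exhausted, and $e_j^*$ the row in which the demand of column $j$ is met. In the runs considered below these are finite with probability one.

The first lemma is an instance of the principle that monotone conservative maps are nonexpansive in $\ell^1$ (Crandall and Tartar (1980)).

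**Lemma 2.** *Two runs with the same capacities and demands, and with supplies $a$ and $\tilde a$, satisfy $\|r(n)-\tilde r(n)\|\le\|a-\tilde a\|$.*

**Proof.** When a cell is reached, let the residual supplies of the two runs differ by $\alpha$ and the residual demands by $\beta$. By (1), the difference $z$ of the shipments lies in the convex hull of $\{0,\alpha,\beta\}$. The convex function $|\alpha-z|+|\beta-z|$ is at most $|\alpha|+|\beta|$ at these three points. So no step increases the total $\ell^1$ distance between the residual supplies and demands. Apply this to the first $m$ rows and $n$ columns, and let $m\to\infty$. $\square$

The next lemma describes the residual supplies at an arbitrary time.

**Lemma 3.** *Let all supplies and demands equal $d$. For every $n$, w.o.p. there are an integer $i_0\ge0$ and a nondecreasing vector $v$, with $v_i=0$ for $i\le i_0$ and $v_i=d$ for $i>i_0+d$, such that $\|r(n)-v\|=O(d\ell)$.*

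**Proof.** Let $s\ge2d$ be an integer. Before column $j$, the first $j+s$ rows hold a total supply of at least $sd$. If $e_j^*>j+s$, then

$$d>\sum_{i\le j+s}\min\{c_{ij},r_i(j-1)\}\ge\sum_{i\le j+s}c_{ij}\,r_i(j-1)/d .$$

Given the earlier columns, the last sum has mean at least $s$. Hence $\Pr[e_j^*>j+s]\le2e^{-s/(12K)}$. By symmetry the same bound holds for $\Pr[e_i>i+s]$. Summing these bounds, w.o.p.

* $r_i(n)=0$ for all $i\le n-2d$;
* $r_i(n)=d$ for all $i>n+3d$;
* $e_j^*\le n-2d$ for all $j\le n-5d$.

Consider the window of rows $(n-2d)^+<i\le n+4d$. Let $\beta_{ij}$ be the residual demand of column $j$ before row $i$. Then $r_i(n)=(d-X_i)^+$, where $X_i=\sum_{j\le n}\min\{c_{ij},\beta_{ij}\}$. Given the earlier rows, the terms of $X_i$ are independent. Its conditional mean $\mu_i$ is nonincreasing in $i$, because each $\beta_{ij}$ is. Put $v_i=(d-\mu_i)^+$. Bernstein's inequality, applied separately for $\mu_i\le2d$ and $\mu_i>2d$, gives $|r_i(n)-v_i|\le\ell$ throughout the window w.o.p.

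Let $i_0+1$ be the first row of the window with $v_i>\ell+K$. Then $r_i(n)\le2\ell+K$ for $i\le i_0$. For $i>i_0$ we have $r_i(n)>K$, so the supply of row $i$ has not yet restricted any shipment.

W.o.p., in each column $n-5d<j\le n$, any $\lceil d+\ell\rceil$ consecutive capacities starting in the window add up to at least $d$. These columns therefore end by row $i_0+\lceil d+\ell\rceil$, and all later rows have $r_i(n)=d$. It remains to set $v_i=0$ for $i\le i_0$ and $v_i=d$ for $i>i_0+d$. $\square$

The main step is the following.

**Lemma 4.** *Fix $T,\eta>0$ and a smooth $G$ with $G(0)=0$. Let $a_i=P_i(G,0)$ and $b_j=d$. Then w.o.p.*

$$\|r(n)-P(S_{\sigma^2n/d^2}G,n)\|\le\eta d^2\qquad\text{for all }n\le Td^2 .$$

**Outline of Proof.** The shipments occupy a band between two curves. Rows begin and columns end on the first curve, $L$. Rows end and columns begin on the second, $U$.

A row ends about $d$ columns after it begins, with an error of variance about $\sigma^2d$. A column is affected mainly by the number of rows that have ended, that is, by the sorted list of row ends. Adding independent errors and sorting applies the heat equation to the inverse of $F$. The columns likewise apply it to $F$ itself. Together they give

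$$F_t=\tfrac12\,(F_x-1/F_x)_x ,$$

which is (2) in rotated coordinates.

Each round moves the curves by only $O(1)$, which is much less than the errors, and there are order $d$ rounds. We therefore use an energy which measures the distance from the predicted curves. We show that sorting removes, to leading order, the energy which the errors add. Partly used cells also move each curve by $O(1)$ per round, but their effects on the rows and on the columns cancel. The full proof is in Section 5.

**Proof of Theorem 1.** Let $\eta<1$, and let $C$ denote absolute constants. If $\|G-\tilde G\|_\infty\le\eta$, then $F_{\tilde G}(x)$ lies between $F_G(x-\eta)-\eta$ and $F_G(x+\eta)+\eta$. By monotonicity and periodicity, for large $d$,

$$\|P(G,n)-P(\tilde G,n)\|\le C\eta d^2.\tag{3}$$

By Lemma 1, choose $T$ so that $\|S_tG-\bar G\|_\infty\le\eta$ for all $G\in\mathcal L$ and $t\ge\sigma^2T/2$. By compactness, choose a finite set $\mathcal F$ of smooth functions vanishing at 0 which is $\eta$-dense in $\{G\in\mathcal L:G(0)=0\}$.

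*Case 1: $n\le Td^2$.* The initial supplies are $P(H_0,0)$. Compare the run with the one started from $P(G,0)$, where $G\in\mathcal F$ is within $\eta$ of $H_0$. Lemmas 1, 2 and 4, with (3), give

$$\|r(n)-P(S_tH_0,n)\|\le C\eta d^2\quad\text{w.o.p.}\tag{4}$$

*Case 2: $n>Td^2$.* Apply Lemma 3 at $n_0=n-\lfloor Td^2\rfloor$. Define $F(x)=v_{i_0+\lceil xd\rceil}/d$ on $(0,1]$, and extend it by $F(x+1)=F(x)+1$. Then $F=F_{G_0}$ for some $G_0\in\mathcal L$ with $G_0(0)=0$, and $v_{i_0+i}=P_i(G_0,0)$.

The later columns are independent of the first $n_0$, so we can argue conditionally as in Case 1. By the choice of $T$, w.o.p. $r(n)$ is within $C\eta d^2$ of the vector $(\langle i-z\rangle)_i$ for some real $z$.

To find $z$, consider $\sum_{i\le n}y_i-\sum_{i>n}(d-y_i)$. This is 1-Lipschitz in $y$. It vanishes at $y=r(n)$, because exactly $nd$ has been shipped. At $y_i=\langle i-z\rangle$ it equals $d(n-d/2-z)+O(d)$. Thus $|z-n+d/2|\le C\eta d$. Since $\bar H_0=1/4$ and $P_i(1/4,n)=\langle i-n+d/2\rangle$, (4) holds again.

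Now put $\theta=n/d$ and $F=F_{S_tH_0}$. Since $0\le H\le1/2$, we have $F(x)\le x+1$. Hence

$$\sum_{i\le n}P_i(S_tH_0,n)=d^2\operatorname{area}\{(x,y):x<\theta<y<F(x)\}+O(d).$$

The substitution $x=u-s$, $y=u+s$ turns this region into $\{|u-\theta|<s<H(t,u)\}$, with Jacobian 2. Its area is therefore $\Phi(t,\theta)$. As $\eta$ is arbitrary, both estimates follow.

For $F(x)=\lceil x\rceil$ and $0\le\theta\le1$ the area is $\theta(1-\theta)$, and for $F(x)=x+1/2$ it is $1/8$. The limits of $\Phi$ follow, since by Lemma 1 $S_tH_0$ tends uniformly to $H_0$ as $t\to0$ and to $1/4$ as $t\to\infty$. $\square$

## 4. Stable Matchings

Consider a random bipartite graph with vertices $1,\dots,n$ on each side, in which each edge is present independently with probability $\rho$. Each vertex may have up to $b$ partners, and prefers neighbors with lower indices. A $b$-matching is *stable* if there is no unused edge both of whose ends have either a free place or a partner they like less than the other end.

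**Theorem 2.** *Fix $0<\rho<1$, and let $b\to\infty$ with $n=n(b)$ arbitrary. The stable $b$-matching is unique. With probability tending to one, the number of places it leaves free on each side is*

$$\frac{b^2}{\rho}\,\Phi\Big(\frac{\rho(1-\rho)n}{b^2},\ \frac{\rho n}{b}\Big)+o(b^2).$$

*In particular this number is $(1+o(1))\,b^2/(8\rho)$ if $n/b^2\to\infty$.*

**Proof.** Stability means that an edge $(i,j)$ is used exactly when $i$ has fewer than $b$ partners before $j$, and $j$ has fewer than $b$ partners before $i$. This is (1) with 0–1 capacities, and it determines the matching. Divide all quantities by $\rho$ and apply Theorem 1 with $d=b/\rho$ and $\sigma^2=(1-\rho)/\rho$. $\square$

For $b=1$ the matching is perfect with probability $\prod_{k\le n}(1-(1-\rho)^k)$, which is bounded away from zero (Angel et al. (2018), Proposition 1). Theorem 2 shows that this does not persist for large quotas.

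The case $\rho=1$ shows that the condition $\sigma>0$ is needed for the limit $1/8$. The matching then consists of complete blocks, and it is perfect whenever $b$ divides $n$, however large $n$ is.

## 5. Proof of Lemma 4

Positive constants $c,C$, and those in $O(\cdot)$, depend only on $G$, $T$ and the law of the capacities. We fix a sufficiently large integer $M$ and a sufficiently small $\varepsilon>0$, and put

$$\delta=\varepsilon d,\qquad B=\lfloor d^{3/4}\rfloor .$$

Terms $o(\cdot)$ refer to $d\to\infty$ with $M$ and $\varepsilon$ fixed, and are uniform in all indices. We divide the rows, and also the columns, into consecutive *groups* of $B$.

**The two curves.** Let $x$ be the row coordinate, $y$ the column coordinate, and $u=(x+y)/2$. Given a function $h$ with $|h'|\le1-c$, put

$$w(x,y)=\frac{y-x}2-h(u),\qquad p=-w_x=\frac{1+h'}2,\qquad q=w_y=\frac{1-h'}2 .$$

The curve $w=0$ is a graph $y=f(x)$, or $x=g(y)$, whose slope lies between two positive constants. Define the row and column energies

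$$W_i(y)=\int_{i-1}^i\int_{f(x)}^yw(x,s)\,ds\,dx,\qquad W_j^*(x)=-\int_{j-1}^j\int_{g(y)}^xw(s,y)\,ds\,dy .$$

Each is the integral of $|w|$ over the part of a strip that lies between the curve and the given position. Transposing the array replaces $h$ by $-h$, and exchanges $p$ with $q$ and $W$ with $W^*$.

In this section $H(t,\cdot)=S_tG$, extended smoothly to small negative $t$. On the range $-10d\le u\le(T+2)d^2$ define

$$h_U(u)=d\,H(\sigma^2u/d^2,\,u/d).$$

Then $|h_U'|\le1-c$ and $h_U^{(k)}=O(d^{1-k})$ for each fixed $k$. Define $h_L$ by

$$h_L(u+d/2)=h_U(u)-\frac d2+\frac{\sigma^2d}4\Big(\frac{p_U}{q_U}\Big)'(u).\tag{5}$$

The labels $U$ and $L$ show which curve a quantity belongs to. From now on, $f$ and $g$ without a label mean $f_U$ and $g_U$.

The first and second derivatives of $h_L$ at $u+d/2$ differ from those of $h_U$ at $u$ by $O(d^{-1})$ and $O(d^{-2})$, respectively. Also $p/q-q/p=4h'/(1-h'^2)$, so (2) gives

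$$h_U(u+d)-h_U(u)=\sigma^2H_t+O(1/d)=\frac{\sigma^2d}4\Big(\frac{p_U}{q_U}-\frac{q_U}{p_U}\Big)'(u)+O(1/d).$$

Combining this with (5), we obtain

$$\begin{aligned}h_U(u+d/2)&=h_L(u)+\frac d2-\frac{\sigma^2d}4\Big(\frac{q_L}{p_L}\Big)'(u)+O(1/d),\\ h_U'(u+d/2)&=h_L'(u)+O(1/d).\end{aligned}\tag{6}$$

By (5), the relations (6) also hold with $(-h_U,-h_L)$ in place of $(h_L,h_U)$. This allows us to treat rows and columns by the same argument. We also have $f(0)=0$, $|f(x)-x|\le d$ for $x\ge0$, and

$$f(x+d)=f(x)+d+O(1),\quad f_L(x)=f(x)-d+O(1),\quad g_L(y)=g(y)+d+O(1).$$

For $|i-n|=O(d)$, the entry $P_i(S_{\sigma^2n/d^2}G,n)$ equals $\langle f(i)-n\rangle+O(1)$. By Lemma 2 we may therefore take $a_i=\min\{d,f(i)\}$. Put

$$\kappa(i)=f(i)-a_i=(f(i)-d)^+ .$$

**Lemma 5.** *Let $y_i$ be real numbers indexed by an interval of rows, and let $y_{(i)}$ be their increasing rearrangement. If $p\ge p_0\ge0$ on the rectangle spanned by these rows and values, then*

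$$\sum W_i(y_{(i)})\le\sum W_i(y_i)-p_0\sum_{i<i'}(y_i-y_{i'})^+ .$$

**Proof.** We have $W_i'-W_{i+1}'\ge p_0$. So exchanging adjacent values $y>y'$ lowers the sum by at least $p_0(y-y')$. Sorting by adjacent exchanges treats each inverted pair exactly once. $\square$

**Rows and columns as random walks.** Column $j$ is *closed* for row $i$ if $e_j^*<i$, and *open* otherwise. Let $k_i$ be the number of columns closed for row $i$.

A cell is *active* if $j\le e_i$ and $i\le e_j^*$. Inactive cells carry nothing. Put $\zeta_{ij}=c_{ij}-x_{ij}$ on active cells and $\zeta_{ij}=0$ elsewhere. This spare capacity vanishes unless $j=e_i$ or $i=e_j^*$. Hence

$$0\le\zeta_i:=\sum_j\zeta_{ij}\le K(1+k_{i+1}-k_i).\tag{7}$$

Let $N_i$ be the number of active cells in row $i$, so that $e_i$ is the $N_i$th open column. Let $Y_i(s)$ be the sum of $1-c_{ij}$ over the first $s$ open columns. The open columns are determined by the earlier rows, so the $Y_i$ are i.i.d. random walks. Adding the shipments of row $i$ gives

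$$N_i=a_i+Y_i(N_i)+\zeta_i.\tag{8}$$

Put $Z_i=Y_i(\lfloor d\rfloor)$. Stars denote the corresponding quantities for columns; for example, $k_j^*=\#\{i\geq1:e_i<j\}$. Finally, let

$$\omega_i=(W_i^U)'(k_i+d),\qquad\omega_j^*=(W_j^{L*})'(k_j^*+d),$$

each being replaced by 0 if it is undefined or exceeds $d$ in absolute value.

**Lemma 6.** *W.o.p. the following statements hold for the rows up to $(T+1)d^2$, and likewise for the columns.*

(i) *$|Y_i(s)-Y_i(s')|\le|s-s'|^{1/2}\log d$ for $0\le s,s'\le2d$.*

(ii) *$\big|\sum_{i\le m}\omega_iY_i(\min\{N_i,\lfloor2d\rfloor\})\big|\le d^{11/4}$ for every $m$.*

(iii) *$\sum_{i\in Q}Z_i^2\le(1+o(1))\sigma^2dB$ for every group $Q$.*

(iv) *Put $R=\lceil2M\ell\rceil$. For every group $Q$, every $s\in[1/M,M]$, and every nondecreasing sequence $(y_i)_{i\in Q}$ with total increase at most $sB$,*

$$\sum_{\substack{i,i'\in Q\\ i<i'\le i+R}}(y_i+Z_i-y_{i'}-Z_{i'})^+\ge(1-o(1))\frac{\sigma^2dB}{2s}.$$

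**Proof.** Part (i) follows from Azuma's inequality. For (ii), expose the capacities of the open cells one at a time, row by row. The coefficient $\omega_i$ is determined by the earlier rows, and $N_i$ is a stopping time. The sum is thus a martingale with $O(d^3)$ increments bounded by $Kd$, and Azuma's inequality applies again.

For (iii) and (iv), truncate the $Z_i$ at $\pm\ell$. This changes nothing when (i) holds, and the truncated variables are i.i.d. with variance $(1+o(1))\sigma^2d$ and mean $o(1)$. Part (iii) follows from McDiarmid's inequality, since $B^{1/2}\ell^2\log d=o(dB)$.

In (iv) we may round $s$ up to a multiple of $1/B$, so it suffices to treat one $s$ and one $Q$. For $i<i'$ in $Q$, let $\chi_{ii'}$ be the indicator of $Z_i-Z_{i'}>s(i'-i)$. It vanishes if $i'>i+R$. The sum in (iv) is at least

$$A-\sum_m(y_{m+1}-y_m)A_m,\qquad A=\sum_{i<i'}\chi_{ii'}(Z_i-Z_{i'}),\quad A_m=\sum_{i\le m<i'}\chi_{ii'}.$$

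Let $X=(Z_1-Z_2)^+$. By symmetry $EX^2=(1+o(1))\sigma^2d$. Hence

$$EA\ge(B-R)\,E\Big[X\Big(\frac Xs-1\Big)\Big]=(1-o(1))\frac{\sigma^2dB}s,$$

$$EA_m\le E\Big[\frac X{2s}\Big(\frac Xs+1\Big)\Big]=(1+o(1))\frac{\sigma^2d}{2s^2}.$$

One variable changes $A$ by at most $4R\ell$. The count $A_m$ depends on at most $2R$ variables, each of which changes it by at most $R$. So w.o.p. $A-EA=o(dB)$, and $A_m-EA_m=o(d)$ for all $m$. These events do not involve $y$, and they imply (iv). $\square$

From now on we assume (i)–(iv), and the argument is deterministic. Two consequences of (i) and (8) will be used repeatedly. First, $N_i\ge a_i-\ell$. Second, $\zeta_i=O(\delta)$ implies $N_i\le2d$, since otherwise the first $\lfloor2d\rfloor$ active cells would carry more than $d$. The same holds for columns.

Say that the run is *on track up to $n$* if, for all $0\le j\le n$ and $i\ge1$,

$$i\le g(j)-\delta\ \Rightarrow\ e_i\le j,\qquad\qquad i\ge g(j)+\delta\ \Rightarrow\ e_i>j .$$

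This holds for $n=0$. In Lemmas 7–9 we assume it for some $n\le Td^2+6d$, and put

$$m_1=\lceil g(n)+\delta\rceil,\qquad m_2=\Big\lfloor g(n)+\frac d{4K}\Big\rfloor,\qquad m_3=\Big\lfloor g(n)+\frac d{2K}\Big\rfloor .$$

**Lemma 7.**

(a) *For $j\le n$, both $k_j^*$ and $k_{j+1}^*$ are $g(j)+O(\delta)$. Moreover $N_j^*\le2d$ and $e_j^*=k_j^*+N_j^*=g(j)+d+O(\delta)$.*

(b) *For $j>n$ we have $e_j^*>m_3$. For $i\le m_3+1$, the columns closed for row $i$ include all $j\le\kappa(i)-C\delta$ and no $j\ge\kappa(i)+C\delta$. There are none if also $i\le d-\ell$.*

(c) *For $i\le m_3$ we have $N_i\le2d$ and $e_i=k_i+N_i=f(i)+O(\delta)$.*

(d) *For $i>m_2$ we have $e_i>n+1$.*

**Proof.** (a) The first claim is immediate from the hypothesis. By (7), $\zeta_j^*=O(\delta)$, so $N_j^*\le2d$, and $N_j^*=d+O(\delta)$ by (8). At most $2\delta+1$ open rows precede the last closed row. Thus the $N_j^*$th open row comes after every closed row, which gives $e_j^*=k_j^*+N_j^*$.

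(b) For a column $j>n$, at most $d/(2K)+\delta+1$ of the first $m_3$ rows are open. Their total capacity is less than $d$, so $e_j^*>m_3$. For $j\le n$, part (a) gives $e_j^*=g(j+d)+O(\delta)$, and we know that $e_j^*\ge d-\ell$. Since $\kappa(m_3+1)\le n$, the claims follow.

(c) By (b) and (7), $k_i=\kappa(i)+O(\delta)$ and $\zeta_i=O(\delta)$. So $N_i=a_i+O(\delta)\le2d$. If some column is closed for row $i$, then $i>d-\ell$, and so $N_i=d+O(\delta)$. Only $O(\delta)$ open columns precede the last closed one. Hence $e_i=k_i+N_i$ in all cases.

(d) Let $m_2<i\le g(n)+2d$. All columns up to $\kappa(m_2)-C\delta$ are closed for row $i$, and $N_i\ge a_{m_2}-\ell$. Therefore $e_i\ge f(m_2)-O(\delta)>n+1$. By (a), the rows $i>g(n)+2d$ still hold their whole supply $d>K$ after column $n$. $\square$

Let $I=\{i:d+\ell<i\le m_1\}$, which may be empty, and $J=\{1,\dots,n\}$. Note that $a_i=d$ on $I$. For a group $Q\subseteq I$, put

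$$\Delta=\sum_{i\in Q}(k_{i+1}-k_i).$$

Call $Q$ *irregular* if $\Delta<B/M$ or $\Delta>MB$, and let $\nu$ be the number of irregular groups. Let $\hat e$ be obtained from $e$ by sorting within each group contained in $I$. Define $\nu^*$ and $\hat e^*$ in the same way for $J$.

**Lemma 8.**

$$\sum_IW_i^U(\hat e_i)\le\sum_IW_i^L(k_i)+\sum_I\omega_i\zeta_i-dB\nu+o(d^3),$$

$$\sum_JW_j^{L*}(\hat e_j^*)\le\sum_JW_j^{U*}(k_j^*)+\sum_J\omega_j^*\zeta_j^*-dB\nu^*+o(d^3).$$

**Proof.** We prove the first inequality. The second is its transpose, with $(-h_U,-h_L)$ in place of $(h_L,h_U)$ and Lemma 7(a) in place of Lemma 7(b),(c). Write $w,p,q$ for $w_L,p_L,q_L$.

For $i\in I$, Lemma 7 shows that $k_i$ and $k_{i+1}$ are $f_L(i)+O(\delta)$, and that

$$e_i=k_i+d+z_i,\qquad z_i=Y_i(N_i)+\zeta_i=O(\delta).$$

In particular $\omega_i=(W_i^U)'(k_i+d)=O(\delta)$. Let $\Gamma$ be the lattice path that passes, for each $i\in I$, from $(i-1,k_i)$ through $(i,k_i)$ to $(i,k_{i+1})$.

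*Step 1: The motion of the curve.* Put $\Psi(u)=\sigma^2dq/(4p)$, so that $\Psi=O(d)$ and $\Psi'=O(1)$. By (6),

$$w_U(x,y+d)=w(x,y)+\Psi'(u)+O(1/d).$$

Therefore

$$W_i^U(k_i+d)-W_i^L(k_i)=\int_{i-1}^i\int_{f_L(x)}^{k_i}\Psi'(u)\,dy\,dx+O(1).$$

Since $p+q=1$, the form $\Psi\,dw$ has exterior derivative $\frac12\Psi'\,dx\wedge dy$. Apply Green's formula to the signed region between $L$ and $\Gamma$. The form vanishes along $L$, and the two end segments contribute $O(d^2)$. Hence

$$\sum_I\big[W_i^U(k_i+d)-W_i^L(k_i)\big]=-2\int_\Gamma\Psi\,dw+O(d^2).\tag{9}$$

*Step 2: The errors and the sorting.* For a group $Q\subseteq I$, let $\Gamma_Q$ be the corresponding part of $\Gamma$, and put

$$X_Q=\sum_{i\in Q}\big[W_i^U(\hat e_i)-W_i^U(k_i+d)-\omega_iz_i\big].$$

We claim that

$$X_Q\le2\int_{\Gamma_Q}\Psi\,dw-dB\cdot\mathbf 1\{Q\text{ is irregular}\}+o(dB).\tag{10}$$

Observe first that

$$2\int_{\Gamma_Q}\Psi\,dw=\frac{\sigma^2d}2\int_{\Gamma_Q}\Big(\frac{q^2}p\,dy-q\,dx\Big)\ge\frac{\sigma^2d}2(c\Delta-B).\tag{11}$$

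By Lemma 6(i), (7) and (8),

$$|z_i-Z_i|\le\zeta_i+(\ell+\zeta_i+1)^{1/2}\log d\le2\zeta_i+d^{1/3},\qquad\sum_Q\zeta_i\le K(B+\Delta).\tag{12}$$

Suppose that $\Delta>MB$. Sorting does not increase the energy, and $(W_i^U)''\le1$. So Taylor's formula, Lemma 6(iii), (12) and $\zeta_i=O(\delta)$ give

$$X_Q\le\tfrac12\sum_Qz_i^2\le C(dB+\delta\Delta).$$

By (11), this implies (10) when $M$ is large and $\varepsilon$ is small.

Suppose now that $\Delta\le MB$, and put $s=\max\{\Delta/B,1/M\}$. By (12), both $\sum_Q(z_i-Z_i)^2$ and $R\sum_Q|z_i-Z_i|$ are $o(dB)$. Lemma 6(iii), and Lemma 6(iv) with $y_i=k_i$, therefore give

$$\sum_Qz_i^2\le(1+o(1))\sigma^2dB,\qquad\sum_{i<i'\text{ in }Q}(e_i-e_{i'})^+\ge(1-o(1))\frac{\sigma^2dB}{2s}.$$

The path $\Gamma_Q$ and the points $(i,e_i-d)$, $i\in Q$, lie in a rectangle of diameter $o(d)$. On this rectangle $p$ and $q$ are constant up to $o(1)$. By (6), $p_U$ and $q_U$ have the same values, up to $o(1)$, on its translate by $(0,d)$. Taylor's formula and Lemma 5 yield

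$$X_Q\le\frac{\sigma^2dB}2\Big(q-\frac ps\Big)+o(dB).$$

If $\Delta<B/M$, then $q-p/s\le1-cM$, and (10) follows from (11) when $M$ is large. Otherwise $\Delta=sB$, and

$$2\int_{\Gamma_Q}\Psi\,dw=\frac{\sigma^2dB}2\Big(\frac{sq^2}p-q\Big)+o(dB).$$

In this case (10) follows from $p/s+sq^2/p\ge2q$.

*Step 3: Summation.* Add (10) over the $O(d^2/B)$ groups. Fewer than $2B$ rows of $I$ lie outside these groups, and each contributes $O(d^2)$ to either side. The integral over $\Gamma$ cancels with the one in (9). Finally, $\sum_I\omega_iz_i=\sum_I\omega_i\zeta_i+o(d^3)$ by Lemma 6(ii). $\square$

**Lemma 9.** $\displaystyle\sum_I\omega_i\zeta_i+\sum_J\omega_j^*\zeta_j^*\le dB(\nu+\nu^*)+o(d^3).$

**Proof.** Every cell with $\zeta_{ij}>0$ ends a row or a column. By Lemma 7, only $O(d)$ such cells satisfy exactly one of the conditions $i\in I$, $j\in J$. All the coefficients are $O(\delta)$. The left side therefore equals

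$$\sum_{I\times J}\zeta_{ij}(\omega_i+\omega_j^*)+O(d^2).$$

By (5) and (6),

$$\begin{aligned}\omega_i+\omega_j^*&=w_U(i,k_i+d)-w_U(k_j^*,j)+O(1)\\&=w_L(i,k_i)-w_L(k_j^*+d,j)+O(1).\end{aligned}\tag{13}$$

We bound the absolute contribution of the cells of $I\times J$ with $j=e_i$. Call a row *heavy* if $\zeta_i>\ell$. By (7) and Lemma 7(b), any $d$ consecutive rows up to $m_1$ include only $O(d/\ell)$ heavy ones. We first set aside three kinds of rows.

* At most $3B\nu$ rows lie in an irregular group or in a group adjacent to one. They contribute $O(\delta B\nu)$, which is at most $dB\nu$ for small $\varepsilon$.
* The rows within $2B$ of an end of $I$ contribute $O(\delta B)$.
* The heavy rows contribute $O(\delta d^2/\ell)$.

For any other row $i$ we have $|j-k_i-d|\le2\ell$. We claim that

$$k_j^*=\#\{i'\le m_1:e_{i'}<e_i\}=i+o(d).$$

Let $i'\le m_1$ be a row which is not heavy and lies outside the group of $i$ and its two neighbors. A whole group with $\Delta\ge B/M$ separates $i$ from $i'$, so $|k_i-k_{i'}|\ge B/M>4\ell$. Both $k$ and $a$ are nondecreasing. By Lemma 7(c) and (8), $e_{i'}-e_i$ therefore has the sign of $i'-i$. The same is true of every $i'\le m_1$ with $|i'-i|>d$, by Lemma 7(c). This leaves at most $3B+O(d/\ell)$ exceptions, and proves the claim.

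The first line of (13) now gives $\omega_i+\omega_j^*=o(d)$, so these rows contribute $o(d^3)$.

The cells with $i=e_j^*$ are treated by the transposed argument, using the second line of (13) and $k_i=\#\{j'\le n:e_{j'}^*<e_j^*\}$. They contribute at most $dB\nu^*+o(d^3)$. $\square$

**Proof of Lemma 4.** We show that a run which is on track up to $n\le Td^2+6d$ is on track up to $n+1$.

Let $e_{(i)}$ be the increasing rearrangement of $e_1,\dots,e_{m_1}$. For $i\le m_1$ and $j\le n$, we have $e_{(i)}<j$ if and only if $i\le k_j^*$. So the two sequences describe the same lattice path, one by rows and the other by columns. For $0\le y\le n$, both this path and $U$ lie in the strip $0\le x\le m_1$. Integrating $|w_U|$ over the region between them in the two possible orders gives

$$\sum_JW_j^{U*}(k_j^*)\le\sum_{i\le m_1}W_i^U(e_{(i)}).$$

Among these rows, those with $i\le d-\ell-1$ have $k_{i+1}=0$, and hence $e_i=f(i)+O(\ell)$. The $O(\ell)$ other rows outside $I$ have $e_i=f(i)+O(\delta)$. So the rows outside $I$ have total energy $o(d^3)$ before sorting, and Lemma 5 gives

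$$\sum_JW_j^{U*}(k_j^*)\le\sum_IW_i^U(\hat e_i)+o(d^3).\tag{14}$$

Similarly, for $d+\ell<i\le m_3$ we have $k_i=\#\{j\le n:e_j^*<i\}$, and on these rows $0\le f_L\le n$. The same argument gives

$$\sum_{d+\ell<i\le m_3}W_i^L(k_i)\le\sum_JW_j^{L*}(\hat e_j^*).\tag{15}$$

Add (14), (15), the two inequalities of Lemma 8 and the inequality of Lemma 9. After cancellation we are left with

$$\sum_{\max\{m_1,\,d+\ell\}<i\le m_3}W_i^L(k_i)=o(d^3).$$

For $i>d+\ell$ we have $(k_i-\kappa(i))^2\le CW_i^L(k_i)+C$. Among the other rows up to $m_3$, the difference $k_i-\kappa(i)$ vanishes if $i\le d-\ell$, and is $O(\delta)$ in the remaining $O(\ell)$ cases. Hence

$$\sum_{m_1<i\le m_3}(k_i-\kappa(i))^2=o(d^3).\tag{16}$$

The run is also on track up to each earlier column, so (16) holds for each earlier interval $(m_1,m_3]$. Any interval of at most $d$ rows in $[1,m_3]$ is covered by $O(1)$ of these intervals and the rows $i\le\delta+1$, where $k_i=\kappa(i)=0$. So the sum in (16) is $o(d^3)$ over every such interval.

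Let $i\le m_2+1$ and $\lambda=|k_i-\kappa(i)|=O(\delta)$. Since $k$ is nondecreasing and $\kappa$ is Lipschitz, the deviation is at least $\lambda/2$ on at least $c\lambda$ consecutive rows of $[1,m_3]$. These rows follow $i$ if $k_i>\kappa(i)$, and precede it otherwise. Thus $\lambda^3=o(d^3)$, that is, $\lambda=o(d)$. By (7), (8) and Lemma 7(c),

$$e_i=f(i)+o(d)\qquad\text{for }i\le m_2.$$

Together with Lemma 7(d), this shows that the run is on track up to $n+1$ when $d$ is large.

By induction the run is on track up to $\lceil Td^2+5d\rceil$. Apply Lemma 7 at that column, and let $n\le Td^2$. For $1\le i\le n+3d$, the active columns of row $i$ are those of $(\kappa(i),f(i)]$, with $O(\delta)$ exceptions. By Lemma 6(i) and (7), the first $s$ active cells of the row carry $s+O(\delta)$. Therefore

$$r_i(n)=\langle f(i)-n\rangle+O(\delta).$$

For $i<n-2d$, both $r_i(n)$ and $P_i(S_{\sigma^2n/d^2}G,n)$ equal 0, and for $i>n+3d$ both equal $d$. The $\ell^1$ distance between the two vectors is thus $O(\varepsilon d^2)$. The implied constant does not depend on $\varepsilon$, so the lemma follows on taking $\varepsilon$ small. $\square$

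## References

Almgren, F., J. E. Taylor and L. Wang (1993), "Curvature-Driven Flows: A Variational Approach," SIAM J. Control Optim. 31, 387–438.

Angel, O., A. E. Holroyd, T. Hutchcroft and A. Levy (2018), "Mallows Permutations as Stable Matchings," arXiv:1802.07142.

Crandall, M. G. and L. Tartar (1980), "Some Relations Between Nonexpansive and Order Preserving Mappings," Proc. Amer. Math. Soc. 78, 385–390.

Fischer, J., S. Hensel, T. Laux and T. Simon (2020), "The Local Structure of the Energy Landscape in Multiphase Mean Curvature Flow: Weak-Strong Uniqueness and Stability of Evolutions," arXiv:2003.05478.

Gai, A.-T., F. Mathieu, J. Reynier and F. de Montgolfier (2006), "Stratification in P2P Networks: Application to BitTorrent," arXiv:cs/0612130.

Hassin, R. and E. Zemel (1985), "Probabilistic Analysis of the Capacitated Transportation Problem," Discussion Paper 660, Northwestern University; also Math. Oper. Res. 13 (1988), 80–89.

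Hoffman, A. J. (1963), "On Simple Linear Programming Problems," Proc. Sympos. Pure Math. 7, 317–327.

Karp, R. M., R. Motwani and N. Nisan (1993), "Probabilistic Analysis of Network Flow Algorithms," Math. Oper. Res. 18, 71–97.

Ladyzhenskaya, O. A., V. A. Solonnikov and N. N. Ural'ceva (1968), Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, Providence.

Mathieu, F., G. Postelnicu and J. Reynier (2008), "The Stable Configuration in Acyclic Preference-Based Systems," arXiv:0809.0833.

McDiarmid, C. (1998), "Concentration," in Probabilistic Methods for Algorithmic Discrete Mathematics, Springer, Berlin, 195–248.

Yau, H.-T. (1991), "Relative Entropy and Hydrodynamics of Ginzburg-Landau Models," Lett. Math. Phys. 22, 63–80.
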